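# Hessian-Free Personalized Bilevel Optimization: Tight Sample Complexity and a Plateau in Client Speedup for Convex Meta-Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cloud-edge learning of large language models (LLMs) has been cast as personalized bilevel optimization: $N$ clients adapt a shared messenger while the cloud distills a backbone for it. The known guarantee is an error floor plus $O(T^{-1/2})$. We determine how many stochastic client gradients the problem requires. We assume smooth losses with Lipschitz Hessians, gradient noise of bounded variance, and a convex meta-objective with quadratic growth $\mu\ge0$. The cloud distills exactly, and the backbone is a smooth $\theta$-Lipschitz function of the messenger, with $\theta\le1$. For $N\ge2$ and small $\varepsilon$ and $\mu$, the worst-case cost of accuracy $\varepsilon$, over all dimensions, is
$$\Theta\!\left(\frac{\kappa\,(\min\{N,\kappa\}+\theta^4\kappa)}{\varepsilon^2}\right),\qquad \kappa=\frac1{\max\{\mu,\varepsilon\}}.$$
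Hence, for $\theta^4\kappa\le N\le\kappa$, adding clients does not reduce the order of the cost per client. For merely convex problems and fixed $N$, coupling the backbone to the messenger raises the cost from $\varepsilon^{-3}$ to $\varepsilon^{-4}$. The lower bound holds for all randomized algorithms. It is attained by a method in which clients take finite differences inside one shared random perturbation, using backbone gradients when $\theta>0$.

## I. Introduction

Large language models are increasingly adapted on edge devices, whose data are private and whose memory is small. One practical design gives each device a few trainable layers on top of a compressed backbone maintained by the cloud [2], [3]. Chen et al. [1] formalize this design as personalized bilevel optimization (PBO) and solve it with the algorithm CIDERS. The formulation has two parts.

*Edge-side personalization:* the trainable layers, called the messenger, are judged by each client's loss after one local gradient step. The gradient of this criterion contains a Hessian–vector product, which CIDERS either drops or replaces by a finite difference.

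*Cloud-side distillation:* the backbone is distilled again under the current messenger, so it is a function of the messenger.

Theorem 1 of [1] bounds the error after $T$ rounds by a constant plus $O(T^{-1/2})$. Its proof uses convexity and a Polyak–Łojasiewicz (PL) inequality. For ordinary stochastic optimization, these conditions give a $1/T$ rate and a linear speedup in the number of clients. One might therefore expect that a better algorithm would remove the floor, reach $1/T$, and divide the work by $N$.

However, when only the variance of the gradients is controlled, just the first of these is possible in general. Our contributions, under Assumptions A1–A4 below, are as follows.

*A tight complexity law:* for $N\ge2$ and small $\varepsilon,\mu$, we prove upper and lower bounds that match jointly in $\varepsilon$, $\mu$, $N$ and $\theta$, without logarithmic factors. In particular, the floor can be removed, but the exponent in $T^{-1/2}$ cannot be improved.

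*A plateau in the speedup:* the cost per client falls as $1/N$ until $N\approx\theta^4\kappa$, stays constant until $N\approx\kappa$, and then falls again. With a frozen backbone and a merely convex objective, $1/\varepsilon$ clients each need the same order of samples as two clients do.

*The shared-secant method:* ordinary finite differences give the bound $O(\kappa^2/\varepsilon^2)$. By coordinating them, we save a factor $\kappa/(N+\theta^4\kappa)$ when $N\le\kappa$.

*Convex hard instances:* we construct losses whose informative parts become narrower as $N$ grows. Their average meta-objective remains convex because, at every relevant point, most clients supply enough curvature to offset the rest.

## II. Related Works

### A. Federated Personalization and Meta-Learning

The one-step objective comes from MAML [4] and Per-FedAvg [6]. Fallah et al. [5] introduced and analyzed its finite-difference implementation, and Chayti and Jaggi [7] developed another first-order estimator. These works give upper bounds for finding stationary points. Hanzely et al. [8] prove lower bounds for a penalty-based personalized objective, whose gradient contains no Hessian. Zhang et al. [9] obtain a linear speedup for nonconvex first-order federated bilevel optimization.

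### B. Optimization from Noisy Finite Differences

For nonconvex bilevel problems with stochastic gradients, Kwon et al. [10] proved an $\varepsilon^{-6}$ stationarity lower bound under a restricted oracle. Gu et al. [11], Pan and Yang [12], and Wu et al. [13] established it for the standard oracle. Ji and Liang [14] give deterministic lower bounds for convex bilevel problems.

Rates slower than $1/T$ under strong convexity are classical for noisy function values [15], [16]. The closest statistical result is due to Akhavan et al. [17]. They minimize one fixed partial derivative of a function observed with noise, and find the optimal exponent of $T$ at fixed strong convexity. Hu et al. [18] prove lower bounds for methods that see only an abstract biased gradient oracle.

### C. Discussion

The exponent $1/2$ at fixed parameters is in line with [15]–[17]. What is new here, to our knowledge, is the joint dependence on clients, conditioning and coupling, including the merely convex case. The hard instances of [10]–[13] are nonconvex, and neither they nor [17] have a client parameter.

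We borrow several tools. Hiding a signal in a narrow perturbation with a large derivative appears in [10], [12], [13], [17]. Revealing it through a rare Bernoulli event follows [21]. That a randomized secant is an exact derivative of an averaged function goes back to Gupal; see [19], [20]. The averaging of iterates is from [22].

## III. Problem Formulation

Write $z=(v,w)$ for a messenger $v$ and a backbone $w$, and let $P(v,w)=(v,0)$. A superscript $v$ denotes the messenger block of a vector. The set $\mathbb B_r$ is the closed ball of radius $r$ about the origin in messenger space, and $\Pi$ denotes Euclidean projection.

*Upper-Level: Personalized Meta-Objective.* With client losses $\mathcal L_i$ and inner step $\eta>0$, we minimize
$$\Phi(v)=\frac1N\sum_{i=1}^N\mathcal L_i\big(z(v)-\eta P\nabla\mathcal L_i(z(v))\big),\qquad z(v)=(v,w^*(v)).\tag{1}$$

*Lower-Level: Distillation.* The backbone is $w^*(v)=\arg\min_w\mathcal L_{\rm KD}(w;v)$. This problem uses only public data, and we do not charge for solving it.

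*Assumptions.* Fix positive constants $\eta,L,\rho,G,\sigma$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on these five numbers.

- **A1.** Each $\mathcal L_i$ has a $\rho$-Lipschitz Hessian of norm at most $L$. Moreover, $\|\nabla\mathcal L_i(z(v))\|\le G$ for $v\in\mathbb B_2$.
- **A2.** The Jacobian $W(v)$ of $w^*$ is $L$-Lipschitz, and $\|W(v)\|\le\theta\le1$. The cloud can compute $w^*$ and $W$.
- **A3.** $\Phi$ is convex, and the set $\mathcal V^*$ of its global minimizers that lie in $\mathbb B_1$ is nonempty. On $\mathbb B_1$, $\Phi(v)-\Phi^*\ge\frac\mu2\operatorname{dist}(v,\mathcal V^*)^2$, where $\mu\ge0$.
- **A4.** A call to client $i$ at any point $z$ returns $\nabla\mathcal L_i(z;\xi)$ for a fresh sample $\xi$. This vector has mean $\nabla\mathcal L_i(z)$ and total variance at most $\sigma^2$. Samples are accessible only through calls.

The case $\theta=0$ is a frozen backbone, for which (1) is the Per-FedAvg objective. PL implies quadratic growth [23], so A3 covers convex PL objectives whose minimizers lie in $\mathbb B_1$. We bound gradients only on a ball because a globally Lipschitz function cannot grow quadratically. A4 is the usual variance bound for gradients, whereas [1] states its bound for look-ahead gradients.

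Let $T^*(\varepsilon)$ be the least total number of calls with which, in every dimension, some algorithm guarantees $\mathbb E\Phi(\hat v)-\Phi^*\le\varepsilon$ on all such instances. The joint gap of [1] adds $\mathbb E\|\hat w-w^*(\hat v)\|^2$. That term vanishes for $\hat w=w^*(\hat v)$, so both criteria have the same complexity.

*Optimization Challenges.* Define
$$D(v)=\begin{pmatrix}I\\W(v)\end{pmatrix},\qquad H_i(v)=\nabla^2\mathcal L_i(z(v)),\qquad g_i(v)=\nabla\mathcal L_i\big(z(v)-\eta P\nabla\mathcal L_i(z(v))\big).$$
The chain rule gives
$$\nabla\Phi(v)=\frac1N\sum_iD(v)^\top\big(g_i(v)-\eta H_i(v)Pg_i(v)\big).\tag{2}$$
A wide finite difference for $H_iPg_i$ has little noise, but it smooths client $i$ along that client's own direction. Smoothing the terms of a convex sum in different directions need not preserve convexity. In addition, $Pg_i$ need not be tangent to the graph of $w^*$, and A3 gives no convexity off that graph.

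## IV. Methodology

The shared-secant method makes all clients smooth in the same way. It splits $Pg_i$ into a tangential part, treated with a wide secant, and a residual, treated with an ordinary finite difference.

### A. Parameter Preparation

Let $\kappa=1/\max\{\mu,\varepsilon\}$ and $G_1=(1+\eta L)G$. There are two modes.

- *Shared mode* ($N\le\kappa$): all clients participate. Set $N_s=N$ and $\lambda=\theta^2+\kappa^{-1/2}$.
- *Plain mode* ($N>\kappa$): one uniformly random client participates in each iteration. Set $N_s=1$ and $\lambda=1$.

The two widths, the batch size and the number of iterations are
$$\delta_1=\frac{\sqrt{\varepsilon/N}}{G_1},\qquad\delta_2=\frac{\sqrt{\varepsilon/\kappa}}{\lambda},\qquad B=\left\lceil\frac{1+\lambda^2\kappa/N_s}{\varepsilon}\right\rceil,\qquad K=\left\lceil\frac\kappa\varepsilon\right\rceil.$$
Each evaluation of $\widehat\nabla_i(z)$ averages $B$ fresh calls. The look-ahead estimator is
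$$\hat g_i(v)=\widehat\nabla_i\big(z(v)-\eta P\widehat\nabla_i(z(v))\big).$$

### B. Client Update Procedure

*Shared perturbation.* In shared mode, client $i$ reports $u_i=\Pi_{\mathbb B_{G_1}}\hat g_i^v(v)$ at the current messenger $v$. The cloud draws independent $\tau_i$, uniform on $[-1,1]$, and sets
$$\zeta=\delta_1\sum_i\tau_iu_i,\qquad\bar v=v+\zeta,\qquad\bar v_i^\pm=\bar v+\delta_1(\pm1-\tau_i)u_i.$$
Client $i$ then computes the secant
$$S_i=\frac{\widehat\nabla_i(z(\bar v_i^+))-\widehat\nabla_i(z(\bar v_i^-))}{2\delta_1}.\tag{3}$$
In plain mode, set $u_i=0$, $\zeta=0$, $\bar v=v$ and $S_i=0$.

*Residual difference.* In both modes, each participating client evaluates $\hat g_i(\bar v)$ once and forms
$$r_i=P\hat g_i(\bar v)-D(\bar v)u_i,\qquad F_i=\frac{\widehat\nabla_i(z(\bar v)+\delta_2r_i)-\widehat\nabla_i(z(\bar v)-\delta_2r_i)}{2\delta_2}.\tag{4}$$

### C. Server Update Procedure

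Summing over the participating clients, the cloud forms
$$\Delta=\frac1{N_s}\sum_iD(\bar v)^\top\big(\hat g_i(\bar v)-\eta S_i-\eta F_i\big).\tag{5}$$

> **Algorithm 1: Shared-secant method**
>
> 1. Set $v_1=0$.
> 2. For $k=1,\dots,K$, compute $\Delta_k$ at $v_k$ by (3)–(5), and set $v_{k+1}=\Pi_{\mathbb B_1}(v_k-\gamma_k\Delta_k)$ with $\gamma_k=8\kappa/(k+1)$.
> 3. Return $\hat v=\frac{2}{K(K+1)}\sum_{k=1}^Kk\,v_k$ and $w^*(\hat v)$.

For $\theta=0$, only messenger gradients are used. For $\theta>0$, clients also return backbone gradients, which CIDERS does not request.

## V. Theoretical Analysis

### A. Convergence Analysis and Its Optimality

Put
$$\mathcal T=\frac{\kappa\,(\min\{N,\kappa\}+\theta^4\kappa)}{\varepsilon^2}.$$

**Theorem 1 (Convergence).** *Under A1–A4, with $\varepsilon\in(0,1]$ and $\mu\in[0,1]$, Algorithm 1 makes $O(\mathcal T)$ calls and satisfies $\mathbb E\Phi(\hat v)-\Phi^*=O(\varepsilon)$.*

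**Theorem 2 (Lower bound).** *There are $c>0$ and $\varepsilon_0\in(0,1]$, depending only on $\eta,L,\rho,G,\sigma$, with the following property. Let $N\ge2$, $\theta\in[0,1]$, $\mu\in[0,\varepsilon_0]$ and $\varepsilon\in(0,\varepsilon_0]$. Every randomized algorithm making at most $c\mathcal T$ calls has $\mathbb E\Phi(\hat v)-\Phi^*\ge2\varepsilon$ on some instance satisfying A1–A4.*

*The instance has dimension $O(\kappa^2+N)$, a quadratic distillation loss, and a $(1/\kappa)$-strongly convex $\Phi$. The bound persists if samples may be reused and each call returns the value and all derivatives of the sample loss at the query point.*

Running Algorithm 1 with target $\varepsilon/C$, for a suitable constant $C$, changes $\mathcal T$ by a constant factor. The two theorems therefore give the following.

**Corollary 3.** *In the range of Theorem 2, $T^*(\varepsilon)=\Theta(\mathcal T)$. The average cost per client is:*

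| Number of clients | $T^*(\varepsilon)/N$ | Speedup |
|---|---|---|
| $N\le\theta^4\kappa$ | $\Theta(\theta^4\kappa^2/(N\varepsilon^2))$ | linear |
| $\theta^4\kappa\le N\le\kappa$ | $\Theta(\kappa/\varepsilon^2)$ | none |
| $N\ge\kappa$ | $\Theta(\kappa^2/(N\varepsilon^2))$ | linear |

*For $\mu=0$,*
$$T^*(\varepsilon)=\Theta\big(\min\{N\varepsilon^{-3},\varepsilon^{-4}\}+\theta^4\varepsilon^{-4}\big).$$

The proofs of both theorems are in the Appendix.

### B. Geometry of the Hard Instances

We write $\lesssim$ for inequality up to an absolute constant. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$.

*1) A profile of variable width.* For $\omega>0$, define
$$\delta(t)=(\omega^4+t^2)^{1/4},\qquad h(t)=\int_0^t\Big(\arctan\frac{r}{\omega^2}-2\Big)dr,\qquad U(t,q)=h(t)\,q\,\chi\Big(\frac q{\delta(t)}\Big).$$
Personalization will turn $U$ into $\partial_qU$, which at $q=0$ has slope of order one in $t$. The clients observe only $\nabla U$, which at $t=0$ has size $O(\omega)$. The aim is thus to make $\omega$ as small as possible.

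**Lemma 4 (Profile bounds).** *There is an absolute constant $C_1\ge1$ such that, for all $\omega>0$ and $k+l\le3$,*
$$|\partial_t^k\partial_q^lU|\le C_1\delta(t)^{3-2k-l},\qquad|U|\le C_1|t|\delta(t),\qquad|\partial_qU|\le C_1|t|.$$

*2) Convexity from the majority.* Let $Z=(X,Y)\in\mathbb R^M\times\mathbb R^n$, with coordinate vectors $e_j$ in the first block and $e_i'$ in the second. Put $\Omega(Z)=\chi(\|Z\|^2)$. For a hidden index $j\le M$, let $\Psi_i(Z)=\Omega(Z)U(X_j,Y_i)$, and define
$$\Xi_j^{\rm I}(Z)=\frac1n\sum_{i=1}^n\Big[\partial_{Y_i}\Psi_i(Z)+\frac1R\Psi_i(Z+Re_i')\Big],\qquad\Xi_j^{\rm II}(Z)=\Omega(Z)h(X_j).\tag{6}$$

**Proposition 5.** *Let $R\ge8$. For $\Xi_j^{\rm I}$, assume $2\sqrt{C_1/n}\le\omega\le2\sqrt{C_1}$. For $\Xi_j^{\rm II}$, allow any $\omega>0$. There is an absolute constant $C_2\ge1$ such that both functions satisfy*
$$\nabla^2\Xi_j\succeq-C_2I,\qquad|\Xi_j(Z)|\le C_2|X_j|,\qquad\Xi_j(te_j)\le-0.4\,t\quad(0\le t\le1).$$

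The first function is produced by $n$ clients that adapt in orthogonal directions. Inside a bounded ball, few coordinates $Y_i$ can be much larger than $n^{-1/2}$. Most clients are therefore in the region where $\partial_qU=h$ is convex, and this permits $\omega\approx n^{-1/2}$.

The second function arises when the backbone follows the messenger so that $q=0$ on the entire graph of $w^*$. Convexity then places no restriction on $\omega$. These two mechanisms give the two terms of $\mathcal T$.

## VI. Conclusion

For convex PBO with exact distillation and bounded-variance client gradients, we have determined the sample complexity in $\varepsilon$, $\mu$, $N$ and $\theta$, for small $\varepsilon$ and $\mu$. The error floor can be removed when clients supply full gradients, while the $T^{-1/2}$ term is unavoidable. Collaboration gives no speedup over a whole range of client numbers, and coupling the backbone to the messenger can change the exponent of the complexity. Whether the plateau persists under Gaussian noise remains open.

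## Appendix: Detailed Derivations

### A. Derivations for the Hard Instances

#### 1) Proof of Lemma 4

We have $|t|\le\delta^2$ and $\omega\le\delta$. Moreover,
$$-4\le h'\le-0.4,\qquad h''=\omega^2\delta^{-4},\qquad h'''=-2\omega^2t\,\delta^{-8}.$$
Hence $|h|\le4|t|$, and $|h^{(k)}|\le4\delta^{2-2k}$ for $k\le3$.

As a function of $(\omega^2,t)\ne0$, the quantity $1/\delta$ is smooth and homogeneous of degree $-1/2$. Its $k$-th derivative in $t$ is therefore $\lesssim\delta^{-1-2k}$ in absolute value. The function $q\chi(q/\delta)$ is supported on $|q|\le2\delta$, where the chain rule gives
$$\big|\partial_t^k\partial_q^l\big(q\chi(q/\delta)\big)\big|\lesssim\delta^{1-2k-l}.$$
All three claims follow from the Leibniz rule. ∎

#### 2) Proof of Proposition 5

The cutoff $\Omega$ is nonnegative and supported on $\|Z\|^2\le2$. Its derivatives up to order three have operator norms $\lesssim1$, in any dimension. The product rule gives the following fact.

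> $(*)$ If $|f|$, $\|\nabla f\|$ and the negative part of $\nabla^2f$ are $\lesssim1$ on $\|Z\|^2\le2$, then the negative part of $\nabla^2(\Omega f)$ is $\lesssim1$ everywhere.

Since $h$ is convex and $4$-Lipschitz, with $h(0)=0$ and $h'\le-0.4$, all claims for $\Xi_j^{\rm II}$ follow.

For $\Xi_j^{\rm I}$, write $t=X_j$. Then
$$\frac1n\sum_i\partial_{Y_i}\Psi_i=\Omega V+2\chi'(\|Z\|^2)\widetilde V,\qquad V=\frac1n\sum_i\partial_qU(t,Y_i),\qquad\widetilde V=\frac1n\sum_iY_iU(t,Y_i).$$
On $\|Z\|^2\le2$ we have $\delta=\delta(t)\lesssim1$.

*The term $\Omega V$.* Lemma 4 gives $|V|,\|\nabla V\|\lesssim1$ on this ball. Let $\pi$ be the fraction of indices with $|Y_i|\ge\delta$. Since $\|Y\|^2\le2$,
$$\pi\le\frac2{n\delta^2}\le\frac2{n\omega^2}\le\frac12.$$
For every other index, $\partial_qU=h$ in a neighborhood of $(t,Y_i)$. Consequently,
$$\partial_t^2V\ge(1-\pi)\frac{\omega^2}{\delta^4}-\pi\frac{C_1}{\delta^2}\ge\frac1{\delta^4}\Big(\frac{\omega^2}2-\frac{2C_1}n\Big)\ge0.$$
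The mixed block satisfies $\|\nabla_Y\partial_tV\|\le C_1/(\sqrt n\,\delta)\le C_1/(\sqrt n\,\omega)\lesssim1$. The $YY$ block is diagonal, with entries at most $C_1/n$ in absolute value. Thus $(*)$ applies to $V$.

*The term containing $\widetilde V$.* Since $U$ vanishes for $|q|\ge2\delta$, Lemma 4 gives
$$|\partial_t^k\partial_q^l(qU)|\lesssim\delta^{4-2k-l}\lesssim1\qquad(k+l\le2).$$
So this term has Hessian norm $\lesssim1$.

*The translated terms.* These are supported in the pairwise disjoint balls of radius $\sqrt2$ about the points $-Re_i'$. By Lemma 4, $\|\nabla^2\Psi_i\|\lesssim1+1/\omega\lesssim\sqrt n$. At most one term is active at any point, and its weight is $1/(nR)$. Their total Hessian therefore has norm $\lesssim1$.

This proves the Hessian bound. The bound $|\Xi_j^{\rm I}|\lesssim|X_j|$ follows from $|U|,|\partial_qU|\lesssim|t|$, since the translations do not change $X_j$. Finally, at $Z=te_j$ with $t\in[0,1]$, we have $\Omega=1$, $V=h(t)$ and $\widetilde V=0$, and the translated terms vanish. Hence $\Xi_j^{\rm I}(te_j)=h(t)\le-0.4t$. ∎

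#### 3) Construction of the Instances

We use two families. In Family I, set $\vartheta=1$. Family II is used only when $\theta^4\kappa\ge1$, and there we set $\vartheta=\theta$. Let
$$n=\lfloor N/2\rfloor,\qquad G_0=G/4,\qquad a=1/C_2,\qquad A=200\varepsilon/a^2.$$
For a constant $b>0$ chosen below, define
$$\ell=\sqrt{\varepsilon\kappa},\quad s=\sqrt{\frac A{\vartheta b}},\quad\nu=\frac s\ell,\quad R=\frac{\eta G_0}s,\quad\Gamma=\frac{NaAs}{n\vartheta\eta G_0},\quad M=\Big\lceil\nu^{-4}+\frac{50}{a^2}\Big\rceil.$$
The messenger is $v=(x,y)\in\mathbb R^M\times\mathbb R^n$ and the backbone is $w\in\mathbb R^n$. Put $Z=(X,Y)=(x/\ell,\,y/s)$. The remaining choices are:

| | $\mathcal L_{\rm KD}$ | $w^*(v)$ | $q_i$ | $\omega$ |
|---|---|---|---|---|
| Family I | $\frac12\lVert w\rVert^2$ | $0$ | $y_i/s$ | $\max\{\nu,2\sqrt{C_1/n}\}$ |
| Family II | $\frac12\lVert w-\theta y\rVert^2$ | $\theta y$ | $(\theta y_i-w_i)/s$ | $\nu$ |

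Both families satisfy A2.

*Sizes of the parameters.* We have $\ell\le1$, $\kappa\ge1/\varepsilon_0$ and $\vartheta\ge\kappa^{-1/4}\ge\varepsilon^{1/4}$. Once $b$ is fixed,
$$\nu^2=\Theta\Big(\frac1{\vartheta\kappa}\Big)=O(\kappa^{-3/4}),\qquad\Big(\frac s\vartheta\Big)^2=O\Big(\frac\varepsilon{\vartheta^3}\Big)=O(\varepsilon^{1/4}),\qquad\frac\Gamma s=O\Big(\frac\varepsilon\vartheta\Big).\tag{7}$$
Thus $M=O(\kappa^2)$. For small $\varepsilon_0$ we also have $\nu\le1$ and $\vartheta R\ge8$, so Proposition 5 applies.

*Informative clients.* In instance $j\in\{1,\dots,M\}$, client $i\le n$ has loss
$$\mathcal L_i(z)=-G_0y_i+\psi_i(z),\qquad\psi_i(z)=\Gamma\,\Omega(Z)\,U(X_j,q_i).$$
In the variable $z/s$, the linear maps $Z$, $X_j$ and $q_i$ have norms at most $1$, $\nu$ and $\sqrt2$, respectively. Since $\nu\le\omega\le\delta$, on the support of $\Omega$ we have
$$\nu^k|\partial_t^k\partial_q^lU|\le C_1\delta^{3-k-l}\lesssim1\qquad(k+l\le3).$$
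Hence $\|\nabla^k\psi_i\|\lesssim\Gamma s^{-k}$ for $k\le3$. As $N/n\le3$, we also have $\Gamma s^{-3}\le3b/(\eta G_0)$.

Choose $b\le\min\{L/8,\,G/32,\,1/(32\eta)\}$ small enough that $\|\nabla^3\psi_i\|\le\rho$. Then decrease $\varepsilon_0$, and with it $s$, until $\|\nabla^2\psi_i\|\le L$ and $\|\nabla\psi_i\|\le G_0/2$. These clients satisfy A1.

*Balancing clients.* The other $N-n$ clients share a noiseless quadratic loss that does not depend on $j$. We choose it so that its one-step meta-loss is, up to a constant,
$$Q(v)=\frac{NA\|Z\|^2+G_0\sum_iy_i}{N-n}.$$
Since $A\|Z\|^2=\vartheta b(\nu^2\|x\|^2+\|y\|^2)$, the function $Q$ is a sum of one-dimensional quadratics $f$, each with curvature $\alpha\in(0,4b]$.

For a scalar $\chi_*>0$, the loss $\chi_*f$ has meta-loss $\chi_*(1-\eta\chi_*\alpha)^2f$ plus a constant. Because $\eta\alpha\le1/8$, this multiplier is at most $1$ at $\chi_*=1$ and at least $9/8$ at $\chi_*=2$. In each coordinate, choose $\chi_*\in[1,2]$ that makes it equal to $1$.

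The resulting loss has a constant Hessian of norm at most $8b\le L$. On $\mathbb B_2$, its gradient has norm at most $16b+2G_0\sqrt n/(N-n)\le G$. So A1 holds for these clients too.

#### 4) The Meta-Objective

**Lemma 6.** *In instance $j$ of either family, $\Phi_j(v)=A\big(\|Z\|^2+a\,\Xi_j(Z)\big)+\mathrm{const}$. This function is $(1/\kappa)$-strongly convex and satisfies A3. Any fixed $v$ is $4\varepsilon$-optimal for at most $M/4$ indices $j$.*

*Proof.* Fix $i\le n$ and $z=z(v)$. Let $z^+$ be obtained from $z$ by adding $\eta G_0$ to $y_i$. The adapted point is $\tilde z=z^+-\eta P\nabla\psi_i(z)$.

We claim that $\psi_i(\tilde z)=\psi_i(z^+)$. If $\|y\|\ge2s$, then $\nabla\psi_i(z)=0$ and the two points coincide. Otherwise, the $y$-blocks of both points have norm at least $\eta G_0/2-2s\ge2s$, so both values are zero.

The meta-loss of client $i$ is therefore exactly
$$-G_0y_i-\eta G_0^2+\eta G_0\,\partial_{y_i}\psi_i(z)+\psi_i(z^+).$$
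Adding the balancing clients cancels the linear terms and gives
$$\Phi_j(v)=A\|Z\|^2+\frac1N\sum_{i\le n}\big[\eta G_0\,\partial_{y_i}\psi_i(z)+\psi_i(z^+)\big]+\mathrm{const}.$$

In Family I, the middle term is $Aa\,\Xi_j^{\rm I}$, by the definitions of $\Gamma$ and $R$.

In Family II, $q_i=0$ at $z(v)$, so $\partial_{y_i}\psi_i(z)=\Gamma\theta\,\Omega\,h(X_j)/s$. At $z^+$ we have $q_i=\theta R\ge8$, which exceeds $2\delta(X_j)$ whenever $X_j^2\le2$. Thus $\psi_i(z^+)=0$, and the middle term is $Aa\,\Xi_j^{\rm II}$.

Let $\varphi_j=\|Z\|^2+a\Xi_j$. Proposition 5 gives
$$\nabla^2\varphi_j\succeq I,\qquad\varphi_j(Z)\ge\|Z\|^2-|X_j|,\qquad\varphi_j(ae_j/5)\le-a^2/25.$$
The first inequality and $s\le\ell$ make $\Phi_j$ strongly convex with modulus $A/\ell^2\ge1/\kappa\ge\mu$. The other two show that its minimizer has $\|Z\|\le1$, and hence $\|v\|\le\ell\le1$. This proves A3.

If $v$ is $4\varepsilon$-optimal for $j$, then $\varphi_j(Z)\le-a^2/25+4\varepsilon/A=-a^2/50$. Therefore $|X_j|\ge\|Z\|^2+a^2/50$. It follows that $Z\ne0$ and, by the AM–GM inequality, $X_j^2\ge(2a^2/25)\|Z\|^2$. At most $25/(2a^2)\le M/4$ indices can satisfy this. ∎

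#### 5) The Sample Losses

**Lemma 7.** *The informative clients have smooth sample losses satisfying A4 with the following property. For fixed $i$ and $z$, let $\pi_j(z)$ be the probability, in instance $j$, that the sample loss does not coincide with $-G_0y_i$ on any neighborhood of $z$. Then*
$$\frac1M\sum_j\pi_j(z)\le\bar p,\qquad\text{where }\ \bar p=O\Big(\frac{\varepsilon^2\omega^2}{\vartheta^3\kappa}\Big)\ \text{ does not depend on } i \text{ or } z.$$

*Proof.* Let $t_m=2^m\nu^2$ for $m\ge0$. Define
$$\chi_0(t)=\chi(t/t_0),\qquad\chi_m(t)=\chi(t/t_m)-\chi(t/t_{m-1})\quad(m\ge1).$$
These functions sum to $1$ and satisfy $|t\chi_m'(t)|\lesssim1$. The support of $\chi_0$ lies in $|t|\le2t_0$, and for $m\ge1$ the support of $\chi_m$ lies in $t_m/2\le|t|\le2t_m$. Each $t$ belongs to at most three supports.

Put $\psi_{i,m}=\chi_m(X_j)\psi_i$. Only finitely many of these functions are nonzero. Define
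$$E(t)=(\Gamma/s)^2\big(t^2+\nu^2\omega^2+\nu^2|t|\big).$$
On the support of $\Omega$, with $t=X_j$, Lemma 4 gives
$$\|\nabla\psi_{i,m}\|\lesssim\frac\Gamma s\big(|U|+|\partial_qU|+\nu|\partial_tU|+\nu|\chi_m'U|\big)\lesssim\frac\Gamma s\big(|t|+\nu\delta(t)\big).$$
Since $\delta^2\le\omega^2+|t|$, we obtain $\|\nabla\psi_{i,m}\|^2\lesssim E(X_j)$. On the support of $\chi_m$, the values $E(t)$ and $E(t_m)$ agree up to absolute factors. For $m=0$, this uses $\nu\le\omega$.

Let $p_m=\min\{1,C_3E(t_m)/\sigma^2\}$. A sample $\xi=(\xi_m)$ consists of independent Bernoulli$(p_m)$ variables, and
$$\mathcal L_i(z;\xi)=-G_0y_i+\sum_m\frac{\xi_m}{p_m}\psi_{i,m}(z).$$
This loss and its gradient are unbiased. The gradient has variance $\sum_m\frac{1-p_m}{p_m}\|\nabla\psi_{i,m}\|^2\lesssim\sigma^2/C_3$. So A4 holds for a large absolute constant $C_3$.

If $\|Z\|^2>2$, then $\pi_j(z)=0$. Otherwise, a union bound over the supports containing $X_j$ gives $\pi_j(z)\lesssim E(X_j)/\sigma^2$. In that case $\sum_jX_j^2\le2$. Using $1/M\le\nu^4$ and $\nu\le\omega$,
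$$\frac1M\sum_jE(X_j)\le\Big(\frac\Gamma s\Big)^2\Big(\frac2M+\nu^2\omega^2+\nu^2\sqrt{\frac2M}\Big)\lesssim\Big(\frac\Gamma s\Big)^2\nu^2\omega^2.$$
The claim follows from (7). ∎

#### 6) Proof of Theorem 2

Fix a family and an algorithm that makes at most $1/(4\bar p)$ calls. Condition on its internal randomness.

Run it first on the null instance, in which every $\psi_i$ is replaced by zero. The responses do not depend on the samples. The queries, the pattern of sample reuse, and the output $v^0$ are thus fixed.

Now draw $j$ uniformly and run the algorithm on instance $j$. Suppose that, at each query of the null run, the sample loss coincides locally with the null loss. Then, by induction, the two runs are identical, even when values and all derivatives are returned. By Lemma 7 and a union bound, this event fails with probability at most $1/4$.

By Lemma 6, $v^0$ is $4\varepsilon$-optimal for $j$ with probability at most $1/4$. So the error exceeds $4\varepsilon$ with probability at least $1/2$. After averaging over the internal randomness, some fixed $j$ has expected error at least $2\varepsilon$.

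It remains to evaluate $\bar p$.

- In Family I, $\vartheta=1$ and $\omega^2=O(1/\min\{N,\kappa\})$. Hence $\bar p=O\big(\varepsilon^2/(\kappa\min\{N,\kappa\})\big)$.
- In Family II, $\vartheta=\theta$ and $\omega^2=O(1/(\theta\kappa))$. Hence $\bar p=O\big(\varepsilon^2/(\theta^4\kappa^2)\big)$.

Use Family II if $\theta^4\kappa\ge\min\{N,\kappa\}$, which implies $\theta^4\kappa\ge1$. Otherwise use Family I. In both cases $\bar p=O(1/\mathcal T)$. ∎

### B. Proof of Convergence

#### 1) Basic Lemmas

Throughout, $1\le\kappa\le1/\varepsilon$. By A1 and A2, the maps $D$, $H_i$ and $g_i$ are bounded and Lipschitz on $\mathbb B_2$, with constants $O(1)$. In particular, $\|g_i\|\le G_1$ there. By (2), $\nabla\Phi$ is $O(1)$-Lipschitz on $\mathbb B_2$. We also use the Taylor bound
$$\|\nabla\mathcal L_i(z+r)-\nabla\mathcal L_i(z)-\nabla^2\mathcal L_i(z)r\|\le\tfrac\rho2\|r\|^2.\tag{8}$$

**Lemma 8 (Look-ahead error).** *For every fixed $v$, both $\|\mathbb E\hat g_i(v)-g_i(v)\|$ and $\mathbb E\|\hat g_i(v)-g_i(v)\|^2$ are $O(\varepsilon)$.*

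*Proof.* The sampled look-ahead point differs from the exact one by a centered vector with second moment at most $\eta^2\sigma^2/B$. By (8), the bias is at most $\rho\eta^2\sigma^2/(2B)$. The mean squared error is at most $(1+\eta^2L^2)\sigma^2/B$. Finally, $B\ge1/\varepsilon$. ∎

In Lemmas 9–11, the current iterate $v\in\mathbb B_1$ is fixed.

**Lemma 9 (Perturbation and residual).** *We have $\|\zeta\|\le1$ for all $\tau\in[-1,1]^N$. Moreover, $\mathbb E\zeta=0$, $\mathbb E\|\zeta\|^2\le\varepsilon$ and $\mathbb E\|r_i\|^2=O(\lambda)$.*

*Proof.* In plain mode, $\zeta=0$, $r_i=P\hat g_i(v)$ and $\lambda=1$, so Lemma 8 suffices.

In shared mode, $\|\zeta\|\le\delta_1NG_1=\sqrt{\varepsilon N}\le1$. The $\tau_i$ are centered, mutually independent, and independent of the $u_i$. Hence $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le\delta_1^2NG_1^2=\varepsilon$.

Next, $r_i=(\hat g_i^v(\bar v)-u_i,\,-W(\bar v)u_i)$. The second block has norm at most $\theta G_1$. The first block equals
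$$[\hat g_i^v(\bar v)-g_i^v(\bar v)]+[g_i^v(\bar v)-g_i^v(v)]+[g_i^v(v)-u_i].$$
Each bracket has second moment $O(\varepsilon)$. For the first, use Lemma 8. For the second, use Lipschitz continuity. For the third, use Lemma 8 and the fact that the projection is nonexpansive and fixes $g_i^v(v)$. Since $\varepsilon\le\kappa^{-1/2}$, we get $\mathbb E\|r_i\|^2=O(\theta^2+\varepsilon)=O(\lambda)$. ∎

#### 2) Key Lemmas

Let $\mathcal F$ be generated by the choice of clients and by all $u_i$, $\tau_i$ and $\hat g_i(\bar v)$.

**Lemma 10 (Common smoothing).** $\|\mathbb E\Delta-\mathbb E\nabla\Phi(v+\zeta)\|=O(\sqrt{\varepsilon/\kappa})$.

*Proof.* By (8),
$$\|\mathbb E[F_i\mid\mathcal F]-H_i(\bar v)r_i\|\le\tfrac12\rho\,\delta_2\|r_i\|^2.$$
By Lemma 9, the right side has expectation $O(\delta_2\lambda)=O(\sqrt{\varepsilon/\kappa})$.

Put $c_i=H_i(\bar v)D(\bar v)u_i$, so that $H_i(\bar v)r_i=H_i(\bar v)P\hat g_i(\bar v)-c_i$. In shared mode,
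$$\frac{\partial}{\partial\tau_i}\nabla\mathcal L_i(z(\bar v))=\delta_1c_i.$$
The fundamental theorem of calculus gives the exact identity
$$\mathbb E[S_i\mid\mathcal F]=\bar c_i:=\frac12\int_{-1}^1c_i\,d\tau_i.$$
In plain mode, set $\bar c_i=c_i=0$.

Substitute these relations into (5). Apply Lemma 8 conditionally on the directions and on $\tau$, and use (2). This yields
$$\mathbb E\Delta=\mathbb E\nabla\Phi(\bar v)+\frac\eta N\sum_{i=1}^N\mathbb E\big[D(\bar v)^\top(c_i-\bar c_i)\big]+O\big(\varepsilon+\sqrt{\varepsilon/\kappa}\big).$$

The vector $c_i-\bar c_i$ has norm $O(\delta_1)$ and mean zero over $\tau_i$. The matrix $D(\bar v-\delta_1\tau_iu_i)$ does not depend on $\tau_i$, so we may subtract it from $D(\bar v)$ inside the expectation. The difference has norm $O(\delta_1)$. Each summand is therefore $O(\delta_1^2)=O(\varepsilon)$. Finally, $\varepsilon\le\sqrt{\varepsilon/\kappa}$. ∎

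**Lemma 11 (Second moment).** $\mathbb E\|\Delta\|^2=O(1)$.

*Proof.* Given $\mathcal F$, the means of $S_i$ and $F_i$ have norms at most $\sqrt2LG_1$ and $L\|r_i\|$. Lemmas 8 and 9, together with $\lambda\le2$, give $\mathbb E\|\mathbb E[\Delta\mid\mathcal F]\|^2=O(1)$.

All the batches in the $S_i$ and $F_i$ are independent given $\mathcal F$. The conditional variance of the average of the $S_i$ is zero in plain mode. In shared mode it is at most
$$\frac{\sigma^2}{2\delta_1^2BN}\le\frac{\sigma^2G_1^2}2.$$
In both modes, the conditional variance of the average of the $F_i$ is at most
$$\frac{\sigma^2}{2\delta_2^2BN_s}=\frac{\sigma^2\lambda^2\kappa}{2\varepsilon BN_s}\le\frac{\sigma^2}2.$$
Since $\|D\|\le\sqrt2$, the claim follows. ∎

#### 3) Proof of Theorem 1

Let $v^\circ$ be the point of $\mathcal V^*$ nearest to $v_k$. Write $d_k=\|v_k-v^\circ\|$ and $\mathcal E_k=\Phi(v_k)-\Phi^*$, and let $\mathbb E_k$ denote expectation given the past.

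By convexity,
$$\langle\mathbb E_k\nabla\Phi(v_k+\zeta),\,v_k-v^\circ\rangle\ge\mathbb E_k\Phi(v_k+\zeta)-\mathbb E_k\Phi(v^\circ+\zeta)\ge\mathcal E_k-O(\varepsilon).$$
The last step uses Jensen's inequality for the first term. For the second term it uses $\nabla\Phi(v^\circ)=0$, smoothness on $\mathbb B_2$, and Lemma 9.

Next, $d_k^2/\kappa\le2\mathcal E_k+4\varepsilon$. This follows from A3 if $\mu\ge\varepsilon$, and from $d_k\le2$ otherwise. Lemma 10 and Young's inequality now give
$$\langle\mathbb E_k\Delta_k,\,v_k-v^\circ\rangle\ge\mathcal E_k-\frac{d_k^2}{8\kappa}-O(\varepsilon)\ge\frac{\mathcal E_k}2+\frac{d_k^2}{8\kappa}-O(\varepsilon).$$

The projection is nonexpansive and fixes $v^\circ$. With Lemma 11, we obtain
$$\mathbb E_kd_{k+1}^2\le\Big(1-\frac{\gamma_k}{4\kappa}\Big)d_k^2-\gamma_k\mathcal E_k+O(\gamma_k\varepsilon+\gamma_k^2).$$
Multiply by $k/\gamma_k$ and take expectations:
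$$k\,\mathbb E\mathcal E_k\le\frac{k(k-1)\,\mathbb Ed_k^2-k(k+1)\,\mathbb Ed_{k+1}^2}{8\kappa}+O(k\varepsilon+\kappa).$$
The first term telescopes. Summing over $k\le K$ and using convexity gives
$$\mathbb E\Phi(\hat v)-\Phi^*=O(\varepsilon+\kappa/K)=O(\varepsilon).$$

Each participating client uses at most $8B$ calls per iteration. The total is at most
$$8KN_sB=O\big(\kappa(N_s+\lambda^2\kappa)/\varepsilon^2\big).$$
In shared mode, $N_s+\lambda^2\kappa\le N+2\theta^4\kappa+2$. In plain mode, $N_s+\lambda^2\kappa=1+\kappa$. In both cases the total is $O(\mathcal T)$. ∎

#### 4) Discussion of the Results

*Comparison with CIDERS.* For fixed $N\ge2$ and $\mu\in(0,\varepsilon_0]$, the minimax error after $T$ calls has order $T^{-1/2}$. A method with fixed batches and a fixed number of local steps makes a bounded number of calls per round. Under A1–A4, no such method can have a worst-case rate faster than the inverse square root of the number of rounds.

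*Effect of coordination.* The analysis of plain mode is valid for every $N$ and gives $O(\kappa^2/\varepsilon^2)$. By Corollary 3, this bound has the optimal order exactly when $N/\kappa$ or $\theta$ is bounded away from zero.

*Scope.* The results count client calls. They do not optimize communication, cloud computation, or the dependence on $\eta,L,\rho,G,\sigma$. The hard sample losses have Hessians of large variance, so Theorem 2 does not cover models that also bound this variance. Theorem 1 requires convexity and does not cover nonconvex PL objectives.
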